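# Locating a Noisy Boundary From the Steepest Point of the Density: A Short Proof of the Hall–Simar Theorem

Claude

*Autonomous unpublished manuscript*

Suppose that a density ends in a jump, and that the data are contaminated by additive errors of small scale $\sigma$, whose unknown density is unimodal with a nondegenerate mode at 0. Hall and Simar (2002) showed, under local smoothness conditions, that the steepest point of the observed density misses the endpoint by $O(\sigma^2)$. Under further conditions of smoothness, local symmetry, and nondegeneracy, they gave a correction that reduces this to $O(\sigma^3)$. We prove both statements, with the same constants and assumptions, from a single application of Leibniz's rule. The correction turns out to be one step of Newton's method for a Wronskian that almost vanishes at the endpoint. This observation replaces the fourth-order expansions of the original proof.

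KEY WORDS: Bias correction; Deconvolution; Endpoint estimation; Frontier estimation; Newton's method; Wronskian.

## 1. INTRODUCTION

Let $X=Y+Z$, where $Y$ and $Z$ are independent and only $X$ can be observed. The density $f_Y$ of $Y$ falls from a positive value to 0 at its right endpoint $\theta$, which is to be located. The error $Z$ has density $f_Z=\sigma^{-1}g(\cdot/\sigma)$, with $g$ and $\sigma$ both unknown.

The density $f_X$ of $X$ does not in general determine $\theta$, but it nearly does so when $\sigma$ is small. Hall and Simar (2002), henceforth HS, approximated $\theta$ by the point $\omega$ at which $|f_X'|$ is largest. Their main theorem consists of their formulas (7)–(10). Under conditions restated in Section 2, it identifies the leading term, of order $\sigma^2$, in $\omega-\theta$, and it removes that term by a correction computed from $f_X$ alone.

The original derivation expands $f_X'$ about $\theta$ to fourth order, using a doubly indexed array of coefficients built from moments and derivatives of $g$. It collects these into a quartic, finds the turning point, and expands again about that point. The correction then emerges from a cancellation among four coefficients of three different orders. The expansions hold within $O(\sigma^2)$ of $\theta$, so a complete proof must also show that the maximum lies there.

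We instead write down an exact formula for $f_X'$. It locates the maximum, and the equation $f_X''(\omega)=0$ then gives the bias. For the correction we note that $(f_X'',f_X^{(4)})$ is almost proportional to $(f_X',f_X''')$ at $\theta$. The determinant of these two vectors therefore almost vanishes there, and the HS correction is exactly the Newton step for that determinant. Its accuracy follows without evaluating any coefficient of the quartic, or even the constant in the bias. The entire proof is in Appendixes A.1–A.3 and uses only calculus.

Section 3 is a supplement on kernel estimators, and the main theorem does not depend on it. Some of its assumptions differ from those of HS, as we indicate there. We do not treat their bivariate extension.

We know of no derivation of the theorem other than the original one. Later work has mostly sought exact identification of $\theta$, by taking the error distribution to be known (Goldenshluger and Tsybakov 2004; Delaigle and Gijbels 2006), normal with unknown variance (Kneip, Simar, and Van Keilegom 2015), or symmetric (Florens, Simar, and Van Keilegom 2020). The displacement of a blurred edge that is not an ideal step is also familiar in image analysis (Berzins 1984; Perona and Malik 1990). Our starting point, (1) below, is the standard inversion formula for exponential deconvolution (see, e.g., Jongbloed 1998). The approximation $\omega$ and its correction are due to HS; our contribution is the proof.

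## 2. SYSTEMATIC ERROR IN THE LOW-NOISE CASE

### 2.1 An Exactly Solvable Problem: The Exponential Y-density

Suppose that $f_Y(y)=\lambda e^{\lambda(y-\theta)}$ for $y<\theta$, and that $f_Z$ is smooth and symmetric. Differentiating the convolution gives

$$f_X'(x)=\lambda f_X(x)-\lambda f_Z(x-\theta). \tag{1}$$

Odd derivatives of $f_Z$ vanish at 0, so $f_X''(\theta)=\lambda f_X'(\theta)$ and $f_X^{(4)}(\theta)=\lambda f_X'''(\theta)$. The first relation shows why $\theta$ is not quite a zero of $f_X''$. The second allows $\lambda$ to be eliminated: whatever the size of the noise, $\theta$ is an exact zero of the Wronskian

$$V=f_X'f_X^{(4)}-f_X''f_X'''. \tag{2}$$

Any smooth density with $f_Y(\theta-)>0$ agrees to first order at $\theta$ with an exponential function, so we may expect $V$ to be useful in general.

### 2.2 Distance From the Steepest Point to the Boundary

Assume that (a) $f_Y$ vanishes to the right of $\theta$ and has two bounded derivatives on an interval $(\theta-\epsilon,\theta)$, (b) $f_Y(\theta-)>0$, (c) $g$ is a compactly supported density, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$, and (d) $g$ is twice continuously differentiable near 0, with $g''(0)\ne0$. We refer to these assumptions as $(\mathrm C_1)$. Both $f_Y$ and $g$ stay fixed as $\sigma\to0$. Write

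$$a=f_Y(\theta-),\qquad \lambda=f_Y'(\theta-)/a,\qquad g_k=g^{(k)}(0),\qquad \beta=\lambda g_0/|g_2|.$$

Let $\mathcal J\subset(\theta-\epsilon,\infty)$ be a compact interval with $\theta$ in its interior. Because $g$ may have jumps away from 0, we take $g$ right-continuous and read $f_X'$ as a right derivative.

The first part of the theorem is the following. *Under $(\mathrm C_1)$, $|f_X'|$ attains its maximum over $\mathcal J$ for all small $\sigma$, and every maximizer $\omega$ satisfies*

$$\omega=\theta+\beta\sigma^2+o(\sigma^2). \tag{3}$$

### 2.3 Removing the Leading Term by a Newton Step

Let $(\mathrm C_2)$ denote $(\mathrm C_1)$ together with the assumptions that $f_Y$ has five bounded derivatives on $(\theta-\epsilon,\theta)$, that $g$ has five bounded derivatives near 0, and that $g_3=0$. Put $\Delta=g_0g_4-g_2^2$.

The second part of the theorem is the following. *Under $(\mathrm C_2)$, $\omega$ is unique for small $\sigma$, and*

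$$\omega=\theta+\beta\sigma^2+O(\sigma^3). \tag{4}$$

*If also $\Delta\neq0$, then*

$$\theta=\omega-\frac{V(\omega)}{V'(\omega)}+O(\sigma^3). \tag{5}$$

HS also require $\Delta\ne0$; see the discussion after their formula (13).

To recognize their correction in (5), define

$$C_0=-f_X'(\omega),\quad C_2=\tfrac12f_X'''(\omega),\quad C_3=-\tfrac16f_X^{(4)}(\omega),\quad C_4=-\tfrac1{24}f_X^{(5)}(\omega).$$

Since $f_X''(\omega)=0$, we have $V(\omega)=6C_0C_3$. Since $V'=f_X'f_X^{(5)}-(f_X''')^2$, we have $V'(\omega)=24C_0C_4-4C_2^2$. Thus (5) is the same statement as

$$\theta=\omega+\frac{3C_0C_3}{2(C_2^2-6C_0C_4)}+O(\sigma^3). \tag{6}$$

The quartic expansion from which HS deduced (6) is now a by-product. *Under $(\mathrm C_2)$, uniformly in $|u|\le C\sigma^2$ for each fixed $C$,*

$$-f_X'(\omega+u)=C_0-C_2u^2+C_3u^3+C_4u^4+O(\sigma^4), \tag{7}$$

*where*

$$\begin{aligned}
C_0&=\frac{ag_0}{\sigma}+O(1), & C_2&=\frac{a|g_2|}{2\sigma^3}+O(\sigma^{-2}),\\
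C_3&=\frac{a\lambda\Delta}{6|g_2|\sigma^3}+O(\sigma^{-2}),\quad & C_4&=\frac{ag_4}{24\sigma^5}+O(\sigma^{-4}).
\end{aligned} \tag{8}$$

Results (3), (4), and (6) are formulas (7), (9), and (10) of HS, and (7)–(8) make up their formula (8). If the derivative bounds on $f_Y$ hold on all of $(-\infty,\theta)$, then our proof needs neither compact support nor any moment of $g$. In that case normal and Cauchy errors are included.

## 3. STATISTICAL PROPERTIES OF THE EMPIRICAL VERSIONS

Given independent copies $X_1,\dots,X_n$ of $X$, let $\hat f_X(x)=(nh)^{-1}\sum_iK\{(x-X_i)/h\}$. Here $h\to0$, and $K$ is a symmetric, compactly supported density with a Lipschitz derivative. Let $\hat\omega$ maximize $|\hat f_X'|$ over $\mathcal J$.

First fix a sufficiently small $\sigma$. Assume $(\mathrm C_1)$, except that one bounded derivative of $f_Y$ is enough. If $nh^3/\log n\to\infty$, then

$$\hat\omega=\theta+O(\sigma^2)+o_p(1). \tag{9}$$

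HS state this without proof for continuous $K'$ and $nh^3\to\infty$. Our conditions are slightly stronger; the logarithm is the usual one for uniform consistency of $\hat f_X'$ (see Silverman 1978).

For the corrected estimator, HS leave the method of fitting the quartic unspecified in their theory. We interpolate $-\hat f_X'(\hat\omega+u)$ at $u=0,\pm d,\pm2d$, where $d\to0$ and $h=o(d^2)$. Let $\hat\theta$ be obtained by inserting $\hat\omega$ and the fitted versions of $C_0,C_2,C_3,C_4$ into (6). Under $(\mathrm C_2)$, $\Delta\neq0$, and their condition $nh^9\to\infty$,

$$\hat\theta=\theta+O(\sigma^3)+o_p(1). \tag{10}$$

For limit distributions, let $K$ have three bounded derivatives, and put $\kappa=\int(K'')^2$ and $\kappa_2=\int v^2K(v)\,dv$. Suppose that $f_X$ is fixed, with four continuous derivatives near $\mathcal J$, and that $|f_X'|$ has a unique maximizer $\omega$ on $\mathcal J$, which is interior and has $f_X'''(\omega)\neq0$. If $h\asymp n^{-1/9}$, then

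$$\hat\omega-\omega=\frac{\{\kappa f_X(\omega)/(nh^5)\}^{1/2}N_n-\frac12h^2\kappa_2f_X^{(4)}(\omega)}{f_X'''(\omega)}+o_p(h^2), \tag{11}$$

where $N_n$ is asymptotically standard normal. This is formula (15) of HS, which we obtain without their strong approximation of the empirical process.

Finally, let $\sigma\to0$ as $n\to\infty$. If $(\mathrm C_2)$ holds, $g$ is symmetric, $h=o(\sigma)$, and $nh^7/(\sigma^6\log n)\to\infty$, then

$$\hat\omega-\theta=\beta\sigma^2+\sigma^3(nh^5)^{-1/2}\{\kappa/(2ag_2^2)\}^{1/2}M_n+o_p(\sigma^2), \tag{12}$$

with $M_n$ asymptotically standard normal. This has the form of their formula (18), but its conditions and variance constant are different. Some change is necessary: Appendix A.5 gives an example that meets their conditions and in which the normal term is absent.

## APPENDIX: PROOFS

Take $\theta=0$ throughout.

### A.1 An Exact Formula for the Slope

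Let $r=2$ under $(\mathrm C_1)$ and $r=5$ under $(\mathrm C_2)$. Multiply $f_Y$ by a smooth cutoff that equals 1 near $[\min\mathcal J,\infty)$ and 0 near $(-\infty,-\epsilon]$. Since $g$ has compact support, this leaves $f_X$ unchanged near $\mathcal J$ for small $\sigma$. So we may suppose that $f_Y,\dots,f_Y^{(r)}$ are bounded on $(-\infty,0)$. Neither compact support nor $\int f_Y=1$ is used again.

For $0\le j\le r$, put

$$I_j(t)=a^{-1}\int_t^\infty f_Y^{(j)}\{\sigma(t-w)\}\,g(w)\,dw,$$

so that $I_0(t)=f_X(\sigma t)/a$. Each $I_j$ is the convolution of a bounded function with a density. It is therefore continuous, and it is bounded uniformly in $t$ and $\sigma$. For $j<r$, Leibniz's rule gives

$$I_j'=-a_jg+\sigma I_{j+1},\qquad a_j=f_Y^{(j)}(0-)/a. \tag{A.1}$$

To justify the rule, write $I_j(t)=a_j\int_t^\infty g+\int\phi\{\sigma(t-w)\}g(w)\,dw$, where $\phi=a^{-1}f_Y^{(j)}-a_j$ on $(-\infty,0)$ and $\phi=0$ elsewhere. As $\phi$ is Lipschitz, dominated convergence permits differentiation under the second integral sign.

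Define the rescaled slope $H(t)=-I_0'(t)=-\sigma f_X'(\sigma t)/a$. Then

$$H=g-\sigma I_1. \tag{A.2}$$

Our assumptions force $g_1=0$ and $g_2<0$. Choose $\mathcal N=[-\delta,\delta]$ on which $g$ has the assumed smoothness and $g''\le-c<0$. On $\mathcal N$, (A.1) gives $H'=g'+\lambda\sigma g-\sigma^2I_2$, and it also shows that $I_2$ has $r-2$ continuous derivatives there, bounded uniformly in small $\sigma$. Hence, uniformly on $\mathcal N$,

$$H^{(k)}=g^{(k)}+\lambda\sigma g^{(k-1)}+O(\sigma^2),\qquad 1\le k\le r-1. \tag{A.3}$$

### A.2 Derivation of (3) and (4)

Unimodality and the choice of $\mathcal N$ give, for all $t$,

$$0\le g(t)\le g_0-\tfrac12c\min(t^2,\delta^2). \tag{A.4}$$

By (A.2), $H=g+O(\sigma)$ uniformly. So for small $\sigma$, every $t$ with $|H(t)|\ge|H(0)|$ is interior to $\mathcal N$, where $H$ is differentiable. Thus $|H|$ attains its maximum, and any maximizer $\tau=\omega/\sigma$ has $H'(\tau)=0$. Write $g'(\tau)=\tau g''(\xi)$ with $|\xi|\le|\tau|$. Then (A.3), with $k=1$, gives

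$$\tau=\frac{\lambda\sigma g(\tau)}{|g''(\xi)|}+O(\sigma^2).$$

Therefore $\tau=O(\sigma)$, and so $g(\tau)/|g''(\xi)|=g_0/|g_2|+o(1)$. This proves (3).

Under $(\mathrm C_2)$, $g$ and $g''$ are Lipschitz on $\mathcal N$, so the $o(1)$ is $O(\sigma)$. This proves (4). Also $H''=g''+O(\sigma)<0$ on $\mathcal N$, so $\tau$ is unique.

### A.3 Derivation of (5)–(8)

Let $W=HH'''-H'H''$, so that $W'=HH^{(4)}-(H'')^2$. Since $g_1=g_3=0$, (A.2) and (A.3) give

$$H'(0)=\lambda\sigma H(0)+O(\sigma^2),\qquad H'''(0)=\lambda\sigma H''(0)+O(\sigma^2).$$

Hence $W(0)=O(\sigma^2)$. They also give

$$H^{(k)}(t)=g_k+O(\sigma)\quad\text{for }t=O(\sigma),\ 0\le k\le4, \tag{A.5}$$

so $W'=\Delta+O(\sigma)$ between 0 and $\tau$. By the mean value theorem,

$$W(\tau)=\tau\Delta+O(\sigma^2). \tag{A.6}$$

Now $W(t)$ is a constant multiple of $V(\sigma t)$. So if $\Delta\ne0$, then

$$V(\omega)/V'(\omega)=\sigma W(\tau)/W'(\tau)=\sigma\tau+O(\sigma^3)=\omega+O(\sigma^3).$$

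This is (5), and hence (6).

For (7), expand $H(\tau+v)$ with $v=u/\sigma=O(\sigma)$. By (A.5), $H^{(4)}$ varies by $O(\sigma)$ over this range. The quartic Taylor polynomial is therefore in error by $O(\sigma v^4)=O(\sigma^5)$, and multiplying by $a/\sigma$ gives (7).

For (8), use $-f_X^{(k+1)}(\omega)=a\sigma^{-k-1}H^{(k)}(\tau)$. The cases $k=0,2,4$ follow from (A.5). For $k=3$, (A.6) and (4) give $H'''(\tau)=W(\tau)/H(\tau)=\lambda\sigma\Delta/|g_2|+O(\sigma^2)$. This completes the proof of the main theorem.

### A.4 Derivation of (9) and (10)

Put $D=\hat f_X-E\hat f_X$. If $K^{(k)}$ is Lipschitz and $nh/\log n\to\infty$, then

$$\sup_{\mathcal J}|D^{(k)}|=O_p\big[\{\log n/(nh^{2k+1})\}^{1/2}\big]. \tag{A.7}$$

This standard bound is uniform in $\sigma$. Indeed, $h^{k+1}D^{(k)}(x)$ is a centered average of independent bounded variables with variance $O(h)$. By Bernstein's inequality its modulus exceeds $C(h\log n/n)^{1/2}$ with probability $O(n^{-3})$, for $C$ large. Apply this on a grid of mesh $n^{-2}$; between grid points the average changes by $O(n^{-2}h^{-1})$, which is negligible.

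Let $\hat H(t)=-\sigma\hat f_X'(\sigma t)/a$ and $\hat\tau=\hat\omega/\sigma$. Then $E\hat H(t)=\int K(v)H(t-vh/\sigma)\,dv$. Suppose that $h/\sigma\to0$ and $\sigma\sup_{\mathcal J}|D'|=o_p(1)$, as is true in (9), (10), and (12) by (A.7). By (A.2) and (A.4), uniformly on $\mathcal J/\sigma$,

$$|\hat H(t)|\le\hat H(0)-\tfrac12c\min(t^2,\delta^2)+O(\sigma)+o_p(1).$$

So for small $\sigma$,

$$P(|\hat\tau|<\delta/2)\to1. \tag{A.8}$$

Now fix such a $\sigma$. On $[-\delta/2,\delta/2]$, $H$ is positive and $\hat H\to H$ uniformly in probability. Hence $\hat\tau$ maximizes $H$ there up to $o_p(1)$. Moreover, $I_1(t)=a^{-1}\int_0^\infty f_Y'(-\sigma s)g(t+s)\,ds$ is Lipschitz uniformly in $\sigma$, because $g$ has finite total variation. Thus $H(\hat\tau)\ge H(0)-o_p(1)$ yields

$$\tfrac12c\hat\tau^2\le g_0-g(\hat\tau)\le C\sigma|\hat\tau|+o_p(1).$$

This proves (9), and only one derivative of $f_Y$ has been used.

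Under $(\mathrm C_2)$, strict concavity of $H$ gives $\hat\omega\to\omega$ in probability. If $nh^9\to\infty$, then (A.7) and the symmetry of $K$ give $\hat f_X'-f_X'=O_p(h^2)$ uniformly near $\omega$. Replacing $\hat f_X'$ by $f_X'$ therefore changes each interpolation coefficient by $O_p(h^2/d^4)=o_p(1)$. As $f_X'$ has four continuous derivatives near $\omega$, its interpolation coefficients converge to its Taylor coefficients at $\omega$. Now (10) follows from (6).

### A.5 Derivation of (11) and (12)

We follow Parzen's (1962) argument for the sample mode, and treat both results together by setting $\sigma=1$ in the case of (11). Let $m=E\hat f_X''$. Since $f_X''(\omega)=0$ and $K$ is symmetric,

$$m(\omega)=\int_0^\infty K(v)\int_0^{hv}(hv-u)\{f_X^{(4)}(\omega+u)+f_X^{(4)}(\omega-u)\}\,du\,dv.$$

For (11), this equals $\frac12h^2\kappa_2f_X^{(4)}(\omega)+o(h^2)$. For (12), it is $O(h^2\sigma^{-3})$: there $g'''$ is odd, so $H'''(\tau+s)+H'''(\tau-s)=O(\sigma)$ for small $s$, by (A.3).

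With probability tending to 1, $\hat\omega$ is interior to an interval around $\omega$ on which $|m'|\ge c'\sigma^{-3}$, for a constant $c'>0$. For (12) this follows from (A.8) and (A.3). For (11) it follows from uniform consistency of $\hat f_X'$. On that event $\hat f_X''(\hat\omega)=0$, so

$$\hat\omega-\omega=-\{m(\omega)+D''(\hat\omega)\}/m'(\omega^*) \tag{A.9}$$

for some $\omega^*$ between $\omega$ and $\hat\omega$.

In both cases $nh^7/(\sigma^6\log n)\to\infty$, so (A.7) with $k=2$ gives $\hat\omega-\omega=o_p(h)$. Consequently $m'(\omega^*)=f_X'''(\omega)\{1+o_p(1)\}$. Also $E\{D'''(x)^2\}=O\{(nh^7)^{-1}\}$ uniformly near $\omega$. When $|\hat\omega-\omega|\le h$, the Cauchy–Schwarz inequality therefore gives

$$|D''(\hat\omega)-D''(\omega)|^2\le|\hat\omega-\omega|\int_{\omega-h}^{\omega+h}(D''')^2=o_p\{(nh^5)^{-1}\}.$$

Finally, $(nh^5)^{1/2}D''(\omega)$ has variance $\kappa f_X(\omega)+o(1)$, and its independent summands are bounded by $O\{(nh)^{-1/2}\}$. It is asymptotically normal by Lindeberg's theorem. Substitution in (A.9) proves (11). It also proves (12), in view of (3) and the limits $f_X(\omega)=aI_0(\tau)\to a/2$ and $\sigma^3f_X'''(\omega)\to a|g_2|$.

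For the example mentioned after (12), take $Y$ uniform, so that $\beta=0$, and take a smooth symmetric $g$ satisfying $(\mathrm C_2)$. Let $\sigma=n^{-1/10}$ and $h=n^{-6/25}$. These choices meet the conditions that HS give for their formula (18). Since $\sigma^3(nh^5)^{-1/2}=\sigma^2$, that formula would give $\hat\omega/\sigma^2$ a nondegenerate normal limit. However, on $[-\delta/2,\delta/2]$ the function $E\hat H$ is positive and even, with second derivative at most $-c$. By (A.7) and (A.8), with probability tending to 1,

$$\tfrac12c\hat\tau^2\le2\sigma a^{-1}\sup_{\mathcal J}|D'|=O_p\{n^{-6/25}(\log n)^{1/2}\}=o_p(\sigma^2).$$

Hence $\hat\omega/\sigma^2\to0$ in probability.
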